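\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\par\noindent Proof.\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Three bands or arbitrarily many: the optimal strategies\\ of the finite-capacity production-inventory model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the shape of the optimal strategy in the two-rate production-inventory model of Doshi, Van der Duyn Schouten and Talman, with compound Poisson demand, lost sales, switching costs and a compulsory shutdown at the storage capacity. Azcue, Frostig and Muler proved that a band strategy is optimal, but left the number of bands undetermined. We prove that, if the demand size has a non-increasing density and the costs satisfy a convexity condition, three bands always suffice. This holds for every capacity and every pair of production rates, for both the discounted and the long-run average cost. The bound is attained with linear costs by a strategy of a new type. For every other demand distribution, convex costs can force arbitrarily many bands. We also give explicit conditions on the data under which the classical two-level rule is optimal.
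\end{abstract}

\section{Introduction}

A plant makes one product for stock and can run at a high or a low rate. Customers arrive at Poisson times and ask for random amounts. Stock is costly to hold, unmet demand is penalized, and each change of rate has a fixed price. The traditional rule uses two levels $y_2<y_1$: speed up when the stock is at most $y_2$, and slow down when it reaches $y_1$. One would like to know when this rule is optimal, and how complicated the optimal rule can be otherwise.

Much of the operations research literature takes the two-level rule as given and evaluates it; see Tijms \cite{Tijms} and De Kok, Tijms and Van der Duyn Schouten \cite{Kok}. Doshi, Van der Duyn Schouten and Talman \cite{Doshi} computed its average cost when storage and backlog are both limited. Azcue, Frostig and Muler \cite{AFM} minimized the discounted cost of that model over all strategies. They proved that a band strategy is optimal, but their theorem says only that the switching zones are closed sets. They computed the costs of strategies with one or two bands, and found numerically that the two-level rule can fail. Their procedure for finding the optimum assumes that there are finitely many bands, and adds bands until a verification test is passed. We know of no bound on their number in the literature, even for exponential demands and linear costs.

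Threshold rules have been proved optimal in several models where the state cannot jump over a level. Examples are Rath \cite{Rath} and Wu and Chao \cite{WuChao} for Brownian motion, Lu and Serfozo \cite{LuSerfozo} for the M/M/1 queue, and Xia and Yao \cite{XiaYao} for an Ornstein--Uhlenbeck process. For one-sided L\'evy processes on the whole line, Hern\'andez-Hern\'andez, P\'erez and Yamazaki \cite{HPY} solved the rate control problem without switching costs, and Yamazaki \cite{Yamazaki} solved the problem with fixed costs and instantaneous supply. We borrow two ideas from earlier work. The first, from Loeffen's work on dividends \cite{Loeffen}, is that the shape of the jump law and of the scale function can determine the shape of the optimal strategy. The second is to study the difference of the two value functions, as Hamad\`ene and Jeanblanc \cite{HJ} do when the dynamics do not depend on the regime.

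Our main result is a dichotomy. Let $N(F)$ be the largest number of bands that convex costs (Definition \ref{convex}) can force when the demand size has distribution function $F$. Then
\[
N(F)=3\quad\text{if $F$ has a non-increasing density on $(0,\infty)$},\qquad N(F)=\infty\quad\text{otherwise}.
\]
In the first case the plant slows down on a single interval of levels. It speeds up on at most two intervals, one at the bottom of the range and one above the slow-down zone. The upper interval, where the plant hurries towards the shutdown, does not appear among the types studied in \cite{AFM}. Thus the procedure of \cite{AFM} needs exactly one more type. The proof does not guess and verify a candidate. We extract one continuous function from the Hamilton--Jacobi--Bellman system, show that its sign governs all the zones, and prove that it changes sign at most twice.

Section \ref{model} presents the model, and Section \ref{basic} collects the results we need from \cite{AFM} and two lemmas. Section \ref{hjb} contains the sign-change argument. In Section \ref{bands} we deduce the three-band theorem and the conditions for the simpler types, and in Section \ref{average} we treat the average cost. The examples of Section \ref{examples} complete the dichotomy.

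\section{Model}\label{model}

We use the model of \cite{AFM}, with the inventory level measured from the backlog limit. The level $X_t$ therefore lies in $[0,b]$. In phase $i=1,2$ it grows at rate $\sigma_i$, where $\sigma_1>\sigma_2>0$, and we write $\delta=\sigma_1-\sigma_2$. Demands arrive at rate $\lambda$. Their sizes are independent copies of a positive variable $Y$ with finite mean and distribution function $F$. A demand takes the level from $x$ to $(x-Y)^+$. When the level reaches $b$, the plant enters phase $0$ and stays idle until the next demand, when it restarts in phase $1$ or $2$. Below $b$ the controller may switch between phases $1$ and $2$ at any time.

All the costs are non-negative.
\begin{itemize}
\item \textbf{Running costs.} The cost rate is $h_i(x)$ in phase $i=1,2$, with $h_i$ Lipschitz on $[0,b]$, and a constant $h_0$ in phase $0$. The $h_i$ need not be monotone, so they can include backlog costs.
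\item \textbf{Penalties.} Losing an amount $y>0$ costs $p(y)$, where $p$ is non-decreasing and $\E p(Y)<\infty$. The expected penalty rate at level $x$ is
\[
P(x)=\lambda\E[p(Y-x);Y>x].
\]
We assume that $P$ is continuous. This is automatic if $F$ is continuous or $p$ is linear.
\item \textbf{Switching costs.} Passing from phase $i$ to phase $j$ costs $K_{ij}$. For $\{i,j\}=\{1,2\}$,
\begin{equation}\label{K}
K_{12}+K_{21}>0,\qquad K_{0i}\le K_{0j}+K_{ji},\qquad K_{i0}\le K_{ij}+K_{j0}.
\end{equation}
\end{itemize}
The last inequality is not assumed in \cite{AFM}, but it is only a normalization. A switch can be made arbitrarily close to $b$, so replacing $K_{i0}$ by $\min\{K_{i0},K_{ij}+K_{j0}\}$ leaves the optimal costs unchanged. We allow consecutive switches at the same instant, each being paid for.

A strategy is an adapted choice of phases with finitely many switches in bounded time. For a discount rate $q>0$, let $V_i(x)$ be the infimum of the expected discounted cost from level $x<b$ and phase $i=1,2$. Let $V_0$ be the infimum from level $b$ and phase $0$.

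We say that $F$ is \emph{concave} if it is concave on $[0,\infty)$, that is, if $Y$ has a non-increasing density. Write $f*g(x)=\int_0^xf(x-t)g(t)\,dt$ and
\[
k=q+\lambda(1-F),\qquad \M_if=\sigma_if-k*f,\qquad c=\frac{h_1-h_2+qK_{21}}{\delta}.
\]
The kernel $k$ is non-increasing, and it is convex exactly when $F$ is concave. The function $c$ is the cost per extra unit made at the high rate, including the interest on $K_{21}$.

\begin{definition}\label{convex}
The costs are \emph{convex} if one of the following conditions holds.
\begin{itemize}
\item[(C1)] The function $H=h_2+P-\M_2c$ is convex on $[0,b]$.
\item[(C2)] $h_1-h_2$ is constant, $h_2$ is convex and non-decreasing, and $P(x)=\lambda p_1\E(Y-x)^+$ for some $p_1\ge0$.
\end{itemize}
\end{definition}

\begin{remark}\label{whenconvex}\rm
If $h_1-h_2$ is constant, then $H$ differs by an affine function from
\[
h_2(x)+\lambda\E[p(Y-x)-c\,(Y-x);Y>x].
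\]
So (C1) holds if $h_2$ is convex, $p$ is convex on $(0,\infty)$ with slope at least $c$, and either $p(0+)=0$ or $F$ is concave. The slope condition says that losing a unit costs at least as much as making it. All three examples of \cite{AFM} satisfy these requirements.

Condition (C2) covers the model without backlog and puts no restriction on the switching costs. The form it requires of $P$ holds for linear penalties, and for all penalties if $Y$ is exponential.
\end{remark}

\section{Basic Properties}\label{basic}

A \emph{band strategy} is given by relatively closed sets $A_{12},A_{21},C_1\subset[0,b)$, the first two disjoint. In phase $i$ it switches to phase $j$ as soon as the level is in $A_{ij}$. After a shutdown it restarts in phase $1$ if the new level is in $C_1$, and in phase $2$ otherwise. Its \emph{bands} are the connected components of the non-action zone $[0,b)\setminus(A_{12}\cup A_{21})$. We call it optimal if it is optimal from every initial state. Put $D=V_1-V_2$ and, within $[0,b)$,
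\[
A_{12}^*=\{D=K_{12}\},\qquad A_{21}^*=\{D=-K_{21}\},\qquad C_1^*=\{D\le K_{02}-K_{01}\}.
\]

\begin{proposition}[\cite{AFM}]\label{known}
The functions $V_1,V_2$ are Lipschitz, so they extend to $[0,b]$, and $-K_{21}\le D\le K_{12}$. Define
\[
R_i(x)=(\lambda+q)V_i(x)-\lambda\E V_i((x-Y)^+)-h_i(x)-P(x),\qquad m_i=\sigma_iV_i'-R_i .
\]
Then, for $\{i,j\}=\{1,2\}$,
\begin{equation}\label{HJB}
m_i\ge0\ \text{ a.e.},\qquad m_i=0\ \text{ a.e. outside }A_{ij}^* .
\end{equation}
With $\overline V=\min\{K_{01}+V_1,K_{02}+V_2\}$, we have
\begin{equation}\label{V0}
(\lambda+q)V_0=h_0+P(b)+\lambda\E\overline V((b-Y)^+).
\end{equation}
The band strategy $\mathcal A^*=(A_{12}^*,A_{21}^*,C_1^*)$ is optimal.
\end{proposition}

These are Propositions 3.2 and 4.2, equation (4.1) and Theorem 4.7 in the arXiv version of \cite{AFM}. We have written the equations in their almost everywhere form, which a Lipschitz viscosity solution satisfies. We also have
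\begin{equation}\label{boundary}
V_i(b)=V_0+K_{i0}.
\end{equation}
Indeed, from $b-\varepsilon$ every strategy reaches $b$ within time $\varepsilon/\sigma_2$, unless a demand arrives first, which has probability $O(\varepsilon)$. By (\ref{K}), the cheapest way to pass from phase $i$ to phase $0$ costs $K_{i0}$.

\begin{remark}\label{any}\rm
Let $(A_{12},A_{21},C_1)$ be any optimal band strategy. On $A_{ij}$ we have $V_i=K_{ij}+V_j$, so $A_{ij}\subset A_{ij}^*$. From a point outside $A_{ij}$, phase $i$ is kept for a short time $t$ or until the first demand. Conditioning on that demand and letting $t\to0$ gives $m_i=0$ a.e.\ outside $A_{ij}$.
\end{remark}

Let $W_i$ be the $q$-scale function of the free inventory process in phase $i$, with $W_i=0$ on $(-\infty,0)$. Taking Laplace transforms shows that $\M_iW_i=1$ on $[0,\infty)$. Hence
\begin{equation}\label{inverse}
W_i(0)=\frac1{\sigma_i},\qquad W_i'=\sum_{n\ge1}\sigma_i^{-n-1}k^{*n}>0,\qquad \M_i^{-1}f=\frac f{\sigma_i}+W_i'*f .
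\end{equation}
The function $W_i'$ is locally bounded, and continuous if $F$ is. The operators $\M_i$ and $\M_i^{-1}$ commute with convolutions and with shifts to the right. Their values on $[0,x]$ depend only on the values of $f$ on $[0,x]$.

By the two-sided exit formula \cite[Theorem 8.1]{Kyp}, $W_i(x)/W_i(x+t)$ is the discounted probability that the free process started at $0$ reaches $t$ before falling below $-x$. This is non-decreasing in $x$, which gives the well-known fact that $W_i$ is log-concave. All of this also holds for $q=0$.

\begin{lemma}\label{ratio}
Let $F$ be continuous and $0\le\alpha<b$. Let $f$ vanish on $[0,\alpha)$ and be continuous and concave on $[\alpha,b]$, with $f(\alpha)\ge0$. Then $\M_2^{-1}f$ is absolutely continuous on $[\alpha,b]$. Its derivative is a.e.\ equal to $\eta(x)W_2(x-\alpha)$ for a non-increasing function $\eta$ on $(\alpha,b)$.
\end{lemma}

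\begin{proof}
We may take $\alpha=0$. Let $f'$ be the right derivative of $f$, which is integrable and non-increasing. From $f=f(0)+1*f'$ we get
\[
(\M_2^{-1}f)'=f(0)W_2'+\M_2^{-1}f' .
\]
The ratio $W_2'/W_2$ is non-increasing. By (\ref{inverse}), $\M_2^{-1}f'(x)/W_2(x)=\E f'(\xi_x)$, where $\xi_x$ is a random variable in $(0,x]$ with $\mathbb P(\xi_x\ge t)=W_2(x-t)/W_2(x)$. By log-concavity, $\xi_x$ is stochastically non-decreasing in $x$. So $\E f'(\xi_x)$ is non-increasing.
\end{proof}

The next lemma will rule out an accumulation of sign changes.

\begin{lemma}\label{local}
Let $f,z$ be continuous on a right neighborhood of $t$, with $|z|$ non-decreasing and $|f(x)-z(x)|\le C\int_t^x|f|$. Then $f$ and $z$ have the same sign at every point of some right neighborhood of $t$.
\end{lemma}

\begin{proof}
Gronwall's inequality gives $|f(x)|\le|z(x)|e^{C(x-t)}$. Therefore $|f(x)-z(x)|\le|z(x)|(e^{C(x-t)}-1)$, which is at most $|z(x)|/2$ near $t$.
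\end{proof}

\section{Hamilton--Jacobi--Bellman equations and the switching function}\label{hjb}

We first give the two equations a common source term. For Lipschitz $f$, Fubini's theorem gives
\begin{equation}\label{fubini}
(\lambda+q)f(x)-\lambda\E f((x-Y)^+)=qf(0)+k*f'(x).
\end{equation}
Hence $\M_iV_i'=qV_i(0)-h_i-P+m_i$. Define
\[
a_0=\frac{q(K_{21}+D(0))}{\delta}\ge0,\qquad c_0=c-a_0,\qquad u_i=V_i'+c_0 .
\]
Since $\delta c_0=h_1-h_2-qD(0)$, the continuous function $r=qV_i(0)-h_i-P+\M_ic_0$ is the same for $i=1$ and $i=2$. Thus, almost everywhere,
\begin{equation}\label{system}
\M_1u_1=r+m_1,\qquad \M_2u_2=r+m_2,\qquad D'=u_1-u_2 .
\end{equation}
The function $\M_21=\sigma_2-1*k$ is convex, and $r=qV_2(0)-H-a_0\M_21$. So \emph{$r$ is concave under (C1)}.

Let $\phi=k*D'/\delta$. We define the \emph{switching function} by
\[
\zeta=r+k*u_1-\sigma_1\phi=r+k*u_2-\sigma_2\phi .
\]
It is continuous on $[0,b]$, although the $u_i$ may jump. We have $r+k*u_i=R_i+\sigma_ic_0$, and this equals $\sigma_iu_i-m_i$ a.e. Therefore
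\begin{equation}\label{zeta}
u_i=\phi+\frac{\zeta+m_i}{\sigma_i}\ \text{ a.e.},\qquad
\phi+\frac\zeta{\sigma_i}=\frac{R_i}{\sigma_i}+c_0,\qquad
\delta\zeta=\sigma_1R_2-\sigma_2R_1 .
\end{equation}

\begin{lemma}\label{reflection}
Almost everywhere,
\begin{equation}\label{signs}
m_1=\frac\delta{\sigma_2}\zeta^+\one_{A_{12}^*},\qquad
m_2=\frac\delta{\sigma_1}\zeta^-\one_{A_{21}^*},\qquad
D'=\frac\delta{\sigma_1\sigma_2}\Big(\zeta^-(1-\one_{A_{21}^*})-\zeta^+(1-\one_{A_{12}^*})\Big).
\end{equation}
Moreover, $\zeta\ge0$ at every point of $A_{12}^*$, and $\zeta\le0$ at every point of $A_{21}^*$.
\end{lemma}

\begin{proof}
By (\ref{zeta}), $D'=(\zeta+m_1)/\sigma_1-(\zeta+m_2)/\sigma_2$. On the non-action zone $m_1=m_2=0$, so $D'=-\delta\zeta/(\sigma_1\sigma_2)$. Almost everywhere on $A_{12}^*$ we have $D'=0$ and $m_2=0$, so $\delta\zeta/\sigma_2=m_1\ge0$. In the same way, $-\delta\zeta/\sigma_1=m_2\ge0$ a.e.\ on $A_{21}^*$. This proves (\ref{signs}).

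If $\zeta(x)<0$ at some $x\in A_{12}^*$, then (\ref{signs}) makes $D$ strictly increasing near $x$, which contradicts $D\le K_{12}$. The argument for $A_{21}^*$ is symmetric.
\end{proof}

\begin{lemma}\label{lip}
The Lipschitz constants of $V_1,V_2$ are bounded in terms of $\sigma_1,\sigma_2,\lambda,b$ and of upper bounds for $q$, $P(0)$, the $h_i$ and the $K_{ij}$.
\end{lemma}

\begin{proof}
The strategy that never uses phase $1$ gives
\[
0\le qV_2(0)\le\max\{h_0,\sup h_2\}+P(0)+qK_{20}+\lambda(K_{20}+K_{02}).
\]
So $r$ and $c_0$ are bounded in the stated terms. By (\ref{system}), (\ref{signs}) and the definition of $\zeta$, the function $U=|u_1|+|u_2|$ satisfies $U(x)\le C+C\int_0^xU$ a.e. Gronwall's inequality finishes the proof.
\end{proof}

The following proposition is the core of the paper.

\begin{proposition}\label{core}
Suppose that $F$ is concave and the costs are convex. Then there are $0\le S\le T\le b$ such that
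\[
\zeta\le0\ \text{ on }[0,S),\qquad \zeta>0\ \text{ on }(S,T),\qquad \zeta<0\ \text{ on }(T,b].
\]
Moreover, $\phi+\zeta/\sigma_1$ is strictly decreasing on $[T,b]$.
\end{proposition}

\begin{proof}
If $\zeta\le0$ everywhere, take $S=T=b$. Otherwise let $S=\inf\{x:\zeta(x)>0\}$. Then $S<b$ and $\zeta(S)\ge0$. In Steps 1--4 we assume that $r$ is concave, which covers (C1).

\medskip\noindent\textbf{Step 1: the influence of the levels below $S$.}
By (\ref{signs}), $m_1=0$ and $D'\ge0$ a.e.\ on $[0,S)$. Define
\[
v=\M_2^{-1}(r+m_2\one_{[0,S)}),\qquad \psi=\frac1\delta\,k*(D'\one_{[0,S)}),\qquad z=v-\psi .
\]
On $[0,S)$ we have $v=u_2$ a.e.\ and $\psi=\phi$. On $[S,b]$ the function $\psi$ is non-negative, non-increasing and convex, because $k$ has these properties.

Since $D$ is non-decreasing on $[0,S]$, the set $A_{21}^*\cap[0,S]$ is an interval $[0,s]$ or is empty. In the latter case put $s=0$. Almost everywhere on $[0,s)$ we have $D'=\phi=0$, so $v=u_2=u_1=\zeta/\sigma_1\le0$. On $[s,b]$ we have $\sigma_2v=r+k*v$, and we take $v$ to be continuous there. In particular $v(S)=\phi(S)+\zeta(S)/\sigma_2\ge0$.

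Let $\alpha$ be the first point of $[s,S]$ at which $v\ge0$. Then $v\le0$ a.e.\ on $[0,\alpha)$, and
\[
\M_2(v\one_{[\alpha,b]})(x)=r(x)+\int_0^\alpha k(x-t)v(t)\,dt,\qquad x\in[\alpha,b].
\]
The right side is continuous and concave, and equals $\sigma_2v(\alpha)\ge0$ at $\alpha$. Put $w(x)=W_2(x-\alpha)$. By Lemma \ref{ratio}, $v'/w$ is non-increasing on $(\alpha,b)$. On $(S,b)$ the ratio $-\psi'/w$ is also non-increasing, since $-\psi'$ is non-negative and non-increasing and $w$ is increasing. Hence $z$ is absolutely continuous on $[S,b]$, and
\begin{equation}\label{eta}
z'=\eta w\ \text{ a.e. on }(S,b),\qquad\text{with $\eta$ non-increasing.}
\end{equation}

\medskip\noindent\textbf{Step 2: the positive interval.}
We have $u_2=v+\M_2^{-1}(m_2\one_{(S,b]})$. By (\ref{inverse}), (\ref{zeta}) and continuity,
\begin{equation}\label{afterS}
\frac\zeta{\sigma_2}=z+W_2'*(m_2\one_{(S,b]})-\frac1\delta\,k*(D'\one_{(S,b]})\qquad\text{on }[S,b].
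\end{equation}
We claim that $z$ and $\zeta$ are positive on some interval $(S,S+\varepsilon)$. This is clear if $z(S)=\zeta(S)/\sigma_2>0$. Suppose that $z(S)=0$. By (\ref{eta}), $z$ is monotone near $S$, so $|z|$ is non-decreasing there. By (\ref{signs}), the last two terms of (\ref{afterS}) are bounded by $C\int_S^x|\zeta|$. Lemma \ref{local} shows that $z$ and $\zeta$ have the same sign near $S$. Since $\zeta$ takes positive values arbitrarily close to $S$ and $z$ is monotone, the claim follows.

Let $T$ be the first zero of $\zeta$ in $(S,b)$. If there is none, we take $T=b$ and are done. So assume that $T<b$. On $(S,T)$ we have $m_2=0$ and $D'\le0$ a.e., and (\ref{afterS}) gives $z(T)\le\zeta(T)/\sigma_2=0$. Since $z$ is positive just after $S$, the function $\eta$ is negative somewhere in $(S,T)$. Therefore
\begin{equation}\label{negative}
\eta<0\quad\text{on }[T,b).
\end{equation}
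Since $D$ is non-increasing on $[S,T]$, the set $A_{12}^*\cap[S,T]$ is an interval $[S,y]$ or is empty. In the latter case put $y=S$. By (\ref{afterS}), $z=\zeta/\sigma_2\ge0$ on $[S,y]$. By (\ref{signs}), it follows that $m_1\one_{[0,T)}=\delta z\one_{[S,y]}$ a.e.

\medskip\noindent\textbf{Step 3: from the low rate to the high rate.}
Define
\[
g=\M_1^{-1}(r+\delta z\one_{[S,y]})-\psi ,
\]
taken to be continuous on $[y,b]$. We show that $g$ is strictly decreasing on $[T,b]$. First,
\[
\M_1(v+D'\one_{[0,S)})=r+\delta z\one_{[S,b]}\quad\text{a.e.}
\]
Indeed, on $[0,S)$ the left side is $\M_1u_1=r$, and on $(S,b]$ it is $\M_2v+\delta v-\delta\psi$. Consequently, on $(y,b]$,
\[
g=z-\delta\M_1^{-1}(z\one_{(y,b]})=\frac{\sigma_2}{\sigma_1}z-\delta\,W_1'*(z\one_{(y,b]}).
\]
We differentiate, and use $z(y)\ge0$ and $z'(t)\ge\eta(x)w(t)$ for a.e.\ $t\in(y,x)$. For a.e.\ $x>T$ this gives
\begin{align*}
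g'(x)&=\frac{\sigma_2}{\sigma_1}z'(x)-\delta z(y)W_1'(x-y)-\delta\int_y^xW_1'(x-t)z'(t)\,dt\\
&\le\eta(x)\Big[\frac{\sigma_2}{\sigma_1}w(x)-\delta\int_y^xW_1'(x-t)w(t)\,dt\Big].
\end{align*}
Extending the integral to $[0,x]$ can only decrease the bracket. So the bracket is at least
\[
(w-\delta\M_1^{-1}w)(x)=\M_1^{-1}\M_2w(x)=W_1(x-\alpha)>0 .
\]
(This relation between the two scale functions is familiar from the theory of refracted processes \cite{KL}.) By (\ref{negative}), $g'<0$ a.e.\ on $(T,b)$.

\medskip\noindent\textbf{Step 4: the switching function does not return to zero.}
Let $\tilde z=g-\delta^{-1}k*(D'\one_{(S,T)})$. It is strictly decreasing on $[T,b]$, because $D'\le0$ on $(S,T)$ and $k$ is non-increasing. We have $u_1=g+\psi+\M_1^{-1}(m_1\one_{(T,b]})$. As in (\ref{afterS}), it follows that
\begin{equation}\label{afterT}
\frac\zeta{\sigma_1}=\tilde z+W_1'*(m_1\one_{(T,b]})-\frac1\delta\,k*(D'\one_{(T,b]})\qquad\text{on }[T,b].
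\end{equation}
In particular $\tilde z(T)=0$. By Lemma \ref{local}, $\zeta<0$ just after $T$. Suppose that $\zeta$ has a first zero $T'$ in $(T,b]$. Then $m_1=0$ and $D'\ge0$ a.e.\ on $(T,T')$, and (\ref{afterT}) gives $\zeta(T')\le\sigma_1\tilde z(T')<0$, a contradiction. So $\zeta<0$ on $(T,b]$.

Finally, $m_1=0$ a.e.\ on $(T,b]$. Hence $\phi+\zeta/\sigma_1=g+\psi$ there, and this function is strictly decreasing.

\medskip\noindent\textbf{Step 5: condition (C2).}
Here $r=r_0+a\M_21$, where $a=c_0-p_1$ is a constant and $r_0(x)=\mathrm{const}-h_2(x)-qp_1x$ is concave and non-increasing. If $a\le0$, then $r$ is concave and Steps 1--4 apply. Let $a>0$. Then $r$ is non-increasing, and strictly decreasing near $0$. By (\ref{inverse}), $\M_i^{-1}f$ is strictly decreasing whenever $f$ is non-increasing and negative on $(0,b]$.

If $r(0)\le0$, then (\ref{afterT}) holds with $0$ in place of $T$ and $\tilde z=\M_1^{-1}r$. This function is strictly decreasing and $\tilde z(0)\le0$. The argument of Step 4 gives $\zeta\le0$ everywhere, a case already covered.

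If $r(0)>0$, then $S=\alpha=0$, $\psi=0$ and $z=a+\M_2^{-1}r_0$. When $r_0(0)\ge0$, Lemma \ref{ratio} gives (\ref{eta}), and Steps 2--4 are unchanged. When $r_0(0)<0$, the function $z$ is decreasing and smaller than $a$. Since $\zeta(0)>0$, we can define $T$ and $y$ as in Step 2, and then
\[
g=a+\M_1^{-1}\big(r_0-\delta a+\delta z\one_{[0,y]}\big).
\]
The function in parentheses is negative and non-increasing, because $0\le z<a$ on $[0,y]$. So $g$ is strictly decreasing, and Step 4 applies.
\end{proof}

\section{Finite band strategies}\label{bands}

In the next definition all intervals are intersected with $[0,b)$, and any of them may be absent.

\begin{definition}
A band strategy is of \emph{type three} if
\[
A_{12}=[y_1,y_4],\qquad A_{21}=[0,y_2]\cup[y_6,y_7],\qquad C_1=[0,y_3]\cup[y_5,y_8],
\]
where $[y_1,y_4]$ lies above $[0,y_2]$ and below $[y_6,y_7]$. It is of \emph{type two} if $[y_6,y_7]$ and $[y_5,y_8]$ are absent. It is of \emph{type one} if, in addition, $y_4=b$ or $A_{12}$ is empty. A strategy of type one with $C_1=A_{21}$ is a \emph{Doshi strategy}.
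\end{definition}

The last three classes are those of \cite{AFM}, together with their degenerate cases.

\begin{theorem}\label{main}
Suppose that $F$ is concave and the costs are convex. Then there are $0\le S\le T\le b$ such that $V_1-V_2$ is non-decreasing on $[0,S]$, non-increasing on $[S,T]$ and non-decreasing on $[T,b]$. The optimal strategy $\mathcal A^*$ is of type three. In particular, it has at most three bands.
\end{theorem}

\begin{proof}
The monotonicity follows from Proposition \ref{core} and (\ref{signs}). So each sublevel set of $D$ meets $[0,S]$ in an initial interval and meets $[S,b)$ in an interval, either of which may be empty. This gives the form of $A_{21}^*$ and $C_1^*$.

By Lemma \ref{reflection}, $A_{12}^*$ does not meet $(T,b)$. On $[0,T]$ the function $D$ is unimodal with a maximum at $S$. Hence $A_{12}^*$ is empty, or is an interval with endpoints $y_1\le S\le y_4$. This also gives the order of the intervals. Removing an initial interval and two further intervals from $[0,b)$ leaves at most three components.
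\end{proof}

The proof has not used the boundary relations (\ref{V0}) and (\ref{boundary}), so the shape does not depend on how the shutdown is priced. These relations help to decide which type occurs. Define the constants
\begin{align*}
\rho_1&=(\lambda+q)K_{10}+\lambda K_{01}+h_0-h_1(b),\\
\rho_2&=(\lambda+q)K_{20}+\lambda(K_{01}-K_{21})+h_0-h_2(b).
\end{align*}

\begin{theorem}\label{types}
Suppose that $F$ is concave and the costs are convex.
\begin{itemize}
\item[(a)] If $\rho_2+\sigma_2c(b)\ge0$, then $A_{21}^*$ is empty or is an interval starting at $0$.
\item[(b)] Suppose that $K_{01}=K_{02}+K_{21}$, and that the running cost at $b$ is convex in the production rate:
\[
\frac{h_2(b)-h_0}{\sigma_2}\le\frac{h_1(b)-h_2(b)}{\sigma_1-\sigma_2}.
\]
Then $\mathcal A^*$ is of type two. The Doshi strategy with the same levels $y_2,y_1$ is optimal from every initial state, except possibly from phase $1$ at a level above $y_4$.
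\item[(c)] Suppose that $\rho_1/\sigma_1\le\rho_2/\sigma_2$. If $K_{10}+K_{01}>K_{20}+K_{02}$, then $\mathcal A^*$ is of type two. If $K_{10}=K_{12}+K_{20}$, it is of type one. If $K_{10}=K_{12}+K_{20}$ and $K_{01}=K_{02}+K_{21}$, it is a Doshi strategy.
\end{itemize}
\end{theorem}

\begin{proof}
By (\ref{V0}) and (\ref{boundary}),
\begin{equation}\label{Rb}
R_i(b)=(\lambda+q)K_{i0}+h_0-h_i(b)+\lambda\E(\overline V-V_i)((b-Y)^+).
\end{equation}
We have $\overline V-V_1\le K_{01}$. By (\ref{K}), we also have $\overline V-V_2=\min\{K_{01}+D,K_{02}\}\ge K_{01}-K_{21}$. Hence $R_1(b)\le\rho_1$ and $R_2(b)\ge\rho_2$.

(a) Suppose that $A_{21}^*$ meets $(S,b)$. By Lemma \ref{reflection} it does not meet $(S,T)$. So $T<b$ and $D(T)=-K_{21}$, which is the minimum of $D$. Applying (\ref{fubini}) to $D$ gives $\delta\phi(T)\le-qK_{21}-qD(0)=-\delta a_0$. By (\ref{zeta}) and Proposition \ref{core},
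\[
\frac{\rho_2}{\sigma_2}+c(b)-a_0\le\phi(b)+\frac{\zeta(b)}{\sigma_2}<\phi(b)+\frac{\zeta(b)}{\sigma_1}<\phi(T)\le-a_0 .
\]
This contradicts the hypothesis.

(b) The assumptions imply the hypothesis of (a) and give $C_1^*=A_{21}^*$. So $\mathcal A^*$ is of type two, and it enters phase $1$ only at levels in $[0,y_2]$. The inventory has no upward jumps, so that phase ends at $y_1$, or at $b$ if $A_{12}^*$ is empty. Thus, from the stated initial states, $\mathcal A^*$ is never in phase $1$ above $y_4$, and it coincides with the Doshi strategy.

(c) By (\ref{zeta}), $\delta\zeta(b)\ge\sigma_1\rho_2-\sigma_2\rho_1\ge0$, so $T=b$. Hence $D\ge D(b)=K_{10}-K_{20}$ on $[S,b]$. In the first case $C_1^*$, which contains $A_{21}^*$, does not meet $[S,b)$. In the second case $D=K_{12}$ on $[S,b]$, so $D$ is non-decreasing on $[0,b]$. In the third case we also have $C_1^*=A_{21}^*$.
\end{proof}

\begin{remark}\rm
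In the first example of \cite{AFM}, the normalization (\ref{K}) gives $K_{10}=3=K_{12}+K_{20}$, and $K_{01}=4=K_{02}+K_{21}$. Also $\rho_1/\sigma_1=14.26/3$ is smaller than $\rho_2/\sigma_2=8.18/1.5$. So part (c) proves that a Doshi strategy is optimal, which was checked numerically there.
\end{remark}

\section{The long-run average cost}\label{average}

The criterion used in \cite{Doshi} is the long-run average cost. For a general strategy we define it as $\limsup_{t\to\infty}\E\mathcal C_t/t$, where $\mathcal C_t$ is the undiscounted cost up to time $t$.

\begin{theorem}
Suppose that $F$ is concave and that Definition \ref{convex} holds with $q=0$. Then a band strategy of type three minimizes the average cost from every initial state. Theorem \ref{types} holds for it with $q=0$. Under the assumptions of part (b) of that theorem, a Doshi strategy is optimal from every initial state.
\end{theorem}

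\begin{proof}
By Lemma \ref{lip} and its proof, there is a sequence $q\to0$ along which $qV_0\to\gamma$, the functions $V_i-V_0$ converge uniformly to Lipschitz limits $\tilde V_i$, and their derivatives converge weakly-$*$ in $L^\infty$. Put $\tilde V_0=0$, and define $\mathcal A^*$ from $\tilde V_1-\tilde V_2$. The functions $m_i$ converge weakly-$*$ to
\[
\tilde m_i=\sigma_i\tilde V_i'-\lambda(1-F)*\tilde V_i'+h_i+P-\gamma\ \ge0 .
\]
On a compact subset of $[0,b)\setminus A_{ij}^*$, the function $m_i$ vanishes a.e.\ for small $q$ in the sequence, by uniform convergence. So (\ref{HJB}) holds in the limit. Equations (\ref{V0}) and (\ref{boundary}) also pass to the limit, with $\gamma$ in place of $qV_0$.

Lemma \ref{reflection}, Proposition \ref{core} and the arguments of Section \ref{bands} use only these relations and $-K_{21}\le D\le K_{12}$. They therefore apply with $q=0$ and with $\gamma$ in place of $qV_i$. So $\mathcal A^*$ has the stated form. It is admissible, because its switching zones are a positive distance apart.

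Take a strategy with $\E\mathcal C_t<\infty$ for all $t$, and let $J_t$ be its phase. Below $b$ the level moves at speed at least $\sigma_2$, so it spends no time in a Lebesgue null set. Dynkin's formula therefore applies to the Lipschitz functions $\tilde V_i$. It shows that $\tilde V_{J_t}(X_t)+\mathcal C_t-\gamma t$ is a martingale plus the following non-negative terms:
\begin{itemize}
\item the integral of $\tilde m_{J_s}(X_s)$ over the time spent in phases $1$ and $2$;
\item $K_{ij}+\tilde V_j-\tilde V_i$ at each switch between these phases;
\item $K_{0j}+\tilde V_j-\min_{i=1,2}(K_{0i}+\tilde V_i)$ at each restart in phase $j$.
\end{itemize}
Shutdowns and idle periods add nothing, by (\ref{boundary}) and (\ref{V0}). All three terms vanish under $\mathcal A^*$. Since the $\tilde V_i$ are bounded, every strategy has average cost at least $\gamma$, and $\mathcal A^*$ has average cost $\gamma$.

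In case (b), the Doshi strategy leaves an exceptional initial state by one immediate switch. This does not affect the average cost.
\end{proof}

\section{Examples}\label{examples}

We return to the discounted cost. For given data, consider the least number of bands of an optimal band strategy. Let $N(F)$ be the supremum of this number over all $b,\lambda,q,\sigma_1,\sigma_2$ and all convex costs.

\begin{theorem}\label{dichotomy}
$N(F)=3$ if $F$ is concave, and $N(F)=\infty$ otherwise.
\end{theorem}

The upper bound is Theorem \ref{main}. The first two examples below prove the lower bounds. Throughout this section,
\[
K_{12}=K_{21}=K,\qquad K_{i0}=K_{0i}=0,\qquad h_2=h,\qquad h_1=h+\delta\nu,\qquad p(y)=p_1y,
\]
with $h$ convex and $\nu\ge0$ constant. Then $|D|\le K$ and $D(b)=0$. By Remark \ref{whenconvex}, (C1) holds for any $F$ if $p_1\ge\nu+qK/\delta$. We let $(A_{12},A_{21},C_1)$ be an arbitrary optimal band strategy. Since its switching zones are closed and disjoint, there is a band between any point of $A_{12}$ and any point of $A_{21}$.

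\begin{lemma}\label{forced}
Let $0\le x<x'\le b$, and put
\[
\Gamma=V_2(x')-V_2(x)+\nu(x'-x),\qquad M=(2\sigma_1+(2\lambda+q)b)K/\delta .
\]
If $\Gamma>M$, then $A_{12}$ meets $(x,x')$. If $\Gamma<-M$, then $A_{21}$ meets $(x,x')$.
\end{lemma}

\begin{proof}
We have
\[
m_1-m_2=\delta(V_2'+\nu)+\sigma_1D'-(\lambda+q)D+\lambda\E D((\,\cdot-Y)^+).
\]
So the integral of $m_1-m_2$ over $(x,x')$ differs from $\delta\Gamma$ by at most $\delta M$. If $\Gamma>M$, then $m_1>0$ on a subset of $(x,x')$ of positive measure, and Remark \ref{any} applies. The other case is symmetric.
\end{proof}

\subsection{First Example: three bands are needed}

Fix any $F,\lambda,q,\sigma_1,\sigma_2$. Take $b\ge1$, $h(x)=x$, $\nu=0$ and $h_0=b-1$. Thus the plant saves money while idle, as in the third example of \cite{AFM}. We choose $p_1$, $b$ and $K$, in this order.

Start at level $0$ and never use phase $1$. Then $X_t\le\sigma_2t$, and $X_t\ge\min\{\sigma_2t,1\}$ until the first demand. Since $P(x)=P(0)-\lambda p_1\E\min\{Y,x\}$, we obtain
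\[
R_2(0)=qV_2(0)-P(0)\le\frac{\sigma_2}q-\lambda p_1q\int_0^\infty e^{-(\lambda+q)t}\,\E\min\{Y,\sigma_2t,1\}\,dt .
\]
Choose $p_1$ so that the right side is at most $-1$. This choice does not depend on $b$ or $K$, and it gives $V_2(0)\le P(0)/q$. The running cost is always at least $X_t-1$, so $V_2(b)=V_0\ge(b-1)/q-\lambda\E Y/q^2$. Choose $b$ so that $V_2(b)-V_2(0)\ge1$ for all $K$.

Now let $K\to0$. For small $K$ the costs are convex, and $A_{12}$ is non-empty by Lemma \ref{forced}. By (\ref{zeta}), $\zeta=R_2+O(K)$. Hence $\zeta(0)\le-1+O(K)$, and (\ref{Rb}) gives $\zeta(b)=-1+O(K)$. By Lemma \ref{lip} and (\ref{zeta}), $\zeta$ is Lipschitz uniformly in $K$. So there is $d\in(0,b/2)$ such that $\zeta\le-1/2$ on $[0,d)$ and on $(b-d,b)$ for all small $K$.

By Lemma \ref{reflection}, $A_{12}$ meets neither of these two intervals. If $A_{21}$ missed one of them, we would have $m_2=0$ and $D'\ge\delta/(2\sigma_1\sigma_2)$ a.e.\ on it. For small $K$ this contradicts $|D|\le K$. So there are points $x_1<x_2<x_3$ with $x_1,x_3\in A_{21}$ and $x_2\in A_{12}$, which gives two bands. A third band lies above $x_3$, because $D(b)=0$.

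In particular, strategies of types one and two do not suffice even for exponential demands and linear costs.

\subsection{Second Example: no bound when $F$ is not concave}

Fix $\theta\in(0,1)$, $b$, $h$ and $\nu$. Let $\lambda=\theta$, $q=1-\theta$ and $h_0=h(b)$. For small $\varepsilon>0$, take
\[
\sigma_1=2\varepsilon,\qquad\sigma_2=\varepsilon,\qquad K=\varepsilon^2,\qquad p_1=q\varepsilon .
\]
If $\nu=0$, the costs satisfy (C1). Let $Z_j$ be the sum of the first $j$ demands. With no production, the discounted holding cost would be
\[
G(x)=\sum_{j\ge0}\theta^j\,\E h((x-Z_j)^+),\qquad\text{with}\qquad G'(x)=\sum_{j\ge0}\theta^j\,\E[h'(x-Z_j);Z_j<x]\ \text{ a.e.}
\]

From $x<b$, any strategy keeps the level within $2\varepsilon t$ of the level without production, and cannot reach $b$ before time $(b-x)/(2\varepsilon)$. The penalties are $O(\varepsilon)$, and the switching costs can be avoided. Hence $V_2(x)\to G(x)$ as $\varepsilon\to0$. Also $M\to0$ in Lemma \ref{forced}. We conclude:

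\begin{quote}
$(*)$ If the increments of $G(x)+\nu x$ over $n$ successive non-overlapping compact subintervals of $[0,b)$ alternate strictly in sign, then for small $\varepsilon$ every optimal band strategy has at least $n-1$ bands.
\end{quote}

Let $F$ be non-concave and take $\nu=0$. For each $n$ we construct a convex $h$ to which $(*)$ applies. We specify $h'$, and choose $h(0)$ so that $h\ge0$.

\medskip\noindent\textbf{Case 1: $F$ is continuous.}
Then $F$ is not midpoint concave. So there are $d>0$ and $x_0\ge d$ such that the continuous function $\Delta(x)=F(x)-F(x-d)$ satisfies $\Delta(x_0)<\Delta(x_0+d)$. Taking first passages through intermediate values, we find $d<t_1<\dots<t_n$ with $0<\Delta(t_1)<\dots<\Delta(t_n)$.

Let $b=t_n+1$. Perturbing these values slightly, we find a continuous non-decreasing $\beta\ge0$ such that $\beta(t_j)-\Delta(t_j)$ has the sign of $(-1)^j$. Put $h'=-1$ on $[0,d)$ and $h'=\theta\beta$ on $[d,b]$. As $\theta\to0$,
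\[
G'=\theta(\beta-\Delta)+O(\theta^2)\qquad\text{uniformly on }(d,b].
\]
So $(*)$ applies to small intervals around the $t_j$ once $\theta$ is small.

\medskip\noindent\textbf{Case 2: $F$ has an atom of mass $\mu$ at $a>0$.}
Take $\theta=1/2$, $\beta=(\mu/2)^n/4$, $0<d<\beta a/4$ and $b=(n+2)a$. Put $h'=-1$ on $[0,d)$ and $h'=\beta$ on $[d,b]$. Then
\[
G'(x)=\beta\sum_{j\ge0}2^{-j}\,\mathbb P(Z_j<x)-(1+\beta)\sum_{j\ge0}2^{-j}\,\mathbb P(x-d<Z_j<x).
\]
For $0\le j\le n$ we have $G'\le2\beta-(\mu/2)^j<0$ on $(ja,ja+d)$. On the other hand,
\[
G((j+1)a)-G(ja)\ge\beta a-2(1+\beta)d>0 .
\]
So the increment of $G$ is negative over $[ja,ja+d]$ and positive over $[ja+d,(j+1)a]$, and $(*)$ applies.

This completes the proof of Theorem \ref{dichotomy}. Case 2 includes unit demands, and its costs are the usual linear holding and backlog costs, with backlog limit $d$.

\subsection{Third Example: convexity of $h$ and $p$ alone is not enough}

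Let $F$ be concave, and use the setting of the second example with $\nu=1$. Losing a unit is now cheaper than making it. Choose $0<t_1<\dots<t_n<b$ with $0<F(t_1)<\dots<F(t_n)$. Choose a continuous non-decreasing $\beta\ge0$ such that $\beta(t_j)-F(t_j)$ has the sign of $(-1)^j$, and put $h'=-1+\theta\beta$. Then $h$ is convex, and
\[
G'+1=\theta(\beta-F)+O(\theta^2)\qquad\text{uniformly on }(0,b].
\]
For small $\theta$, statement $(*)$ gives at least $n-1$ bands. So, when backlog costs are present, the slope condition of Remark \ref{whenconvex} cannot be omitted, even for exponential demands.

\end{document}
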